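\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\va}{\vec\alpha}
\newcommand{\vt}{\vec\theta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\arccosh}{\operatorname{arccosh}}

\title{Optimal local edge detection in two-dimensional X-ray CT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek, Katsevich and Webber proposed a $\chi^2$ test which decides, from noisy Radon data sampled with step $\e$, whether an object has an edge at a given point. We determine the largest asymptotic power of \emph{any} test, when the noise is Gaussian with known positive variance, and the object is an edge plus a polynomial in a window of radius $\rho\e$ and is unknown outside it. Explicit tests come arbitrarily close to this power, also for non-Gaussian noise. The answer is given by a series of Christoffel functions of the noise variance. For a constant noise level $\sigma$ and a locally constant background, the optimal squared signal-to-noise ratio of a jump $\Delta f$ is $\frac83(4-\pi)\rho^3(\Delta f/\kappa\sigma)^2$, where $\kappa\e$ is the angular step. For fixed $\rho$ we assume the edge response formula on which the earlier test rests. For a range of growing $\rho$, equally spaced views and piecewise analytic edges, we prove that no arithmetic or curvature condition is needed. In that setting jumps of size $\e^{3/2-\delta}$ are detectable for every $\delta>0$, and the exponent $3/2$ is sharp. We also give a $\chi^2$ test that is strictly more powerful than the earlier one on the same window. Its noncentrality is larger by a factor asymptotic to $\frac38\ln\rho$.
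\end{abstract}

\section{Introduction}

In this paper, we find the best possible asymptotic power of a local test for an edge, when the data are noisy samples of the Radon transform in $\R^2$, and we construct tests that approach it.

With continuous and exact data, an edge is visible if the lines near its tangent are measured \cite{Q}. Sampling with step $\e$ blurs the edge. The blurred profile near a generic point was computed by Katsevich \cite{K17,K21}, and the reconstructed noise at the same scale was described in \cite{AKW1}. Abhishek, Katsevich and Webber \cite{AKW} combined the two results into what they call Statistical Microlocal Analysis. They integrate the filtered backprojection (FBP) image against the vector weight $y$ over a disk of radius $\rho\e$ centered at a point $x_0$. Their main result \cite[Theorem 4.1]{AKW} gives the size and power of the $\chi_2^2$ test based on this vector, in the Gaussian model that arises as $\e\to0$. They also show that the noncentrality parameter is at least $c\rho$ for large $\rho$.

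That theorem concerns one statistic, so low power does not show that an edge is invisible. It requires $\rho$ to be fixed, $x_0$ to satisfy two arithmetic conditions, and the edge to be curved. It is noted in \cite{AKW} that the power depends on the weight, and that edges below some threshold cannot be detected. Neither the best weight nor the threshold is determined there.

\emph{Our main result, Theorem~\ref{thm:main}, gives the exact asymptotic power envelope over all tests that use the raw data.} Inside the window, the object is an edge plus an unknown polynomial of degree at most $d$. Outside, it is unknown. The noise variance is known and positive. If the noise is Gaussian, the edge has normal $\vt$, and the jump is $\Delta f=\kappa\rho^{-3/2}a$, where $\kappa\e$ is the angular step, then the envelope at level $\gamma$ is
\begin{equation}\label{intro}
\Phi\big(a\sqrt{I_d(\theta)}-z_\gamma\big),\qquad
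I_d(\theta)=8\pi^2\sum_{\ell\ge d+2}\frac{(2\ell+1)P_\ell(0)^2}{(\ell-1)^2(\ell+2)^2}\,K_\ell(\theta).
\end{equation}
Here $\Phi$ is the standard normal distribution function, $\Phi(z_\gamma)=1-\gamma$, and $P_\ell$ is the Legendre polynomial. The function $1/K_\ell$ is a Christoffel function of the noise variance on the lines through $x_0$. The theorem also gives the optimal average power when the direction is unknown. The tests that approach these bounds do not need Gaussian noise.

We treat two regimes. In the first, $\rho>0$ is fixed and $x_0\ne0$. As in \cite{AKW}, we rely on the edge response formula, and the envelope is approached as an accuracy parameter of the test increases. In the second, the views are equally spaced, $\rho\to\infty$, and $\rho^{3/2}(\rho\e)^{d+1}\to0$. Here we estimate the sampling error directly. Straight edges are allowed, and there is no arithmetic condition. We exclude only a corner at $x_0$, and infinite-order contact of a curved edge with a line through $x_0$.

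Three further results are proved.
\begin{enumerate}
\item For a constant noise level $\sigma$, we have $I_0=8(4-\pi)/(3\sigma^2)$. In general $I_d(\theta)\sim4/(d\sigma_0(\theta))^2$ as $d\to\infty$, where $\sigma_0(\theta)$ is the noise level on the single line tangent to the edge. This is a statistical counterpart of the classical visibility principle (Proposition~\ref{prop:I}).
\item The weight $y\arccosh(1/|y|)$, in units of the window radius, gives a $\chi^2_2$ test that is strictly more powerful than that of \cite{AKW} on the same window. This holds for every jump, direction and positive noise profile. The ratio of the noncentralities grows like $\frac38\ln\rho$ (Theorem~\ref{thm:chi}).
\item Under the geometric conditions of the second regime, jumps of size $\e^{3/2-\delta}$ are detectable on an unknown background. In Gaussian noise, jumps of size $o(\e^{3/2})$ are not (Theorem~\ref{thm:small}).
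\end{enumerate}

Optimal detection has a long history in CT. Hanson \cite{H} showed that, under certain conditions, FBP attains a Cram\'er--Rao bound for the amplitude of a large object. Yendiki and Fessler \cite{YF} studied optimal linear observers for a signal at a known location on a random background. In statistical inverse problems, Ingster, Sapatinas and Suslina \cite{ISS} solved a global minimax testing problem for the Radon transform in white noise. Proksch, Werner and Munk \cite{PWM} developed multiscale tests of linear features. Kretschmann, Wachsmuth and Werner \cite{KWW} maximized the power of linear tests of a given linear feature under a norm bound on the object. As in the last two papers, we apply weights directly to the data. To our knowledge, neither the envelope \eqref{intro} nor its attainment from point samples of a discontinuous object appears in this literature.

Several of our tools are classical. Projecting away a nuisance space is standard in asymptotic testing \cite[Chapters 15 and 25]{V}. Our polynomial weights come from the singular value decompositions of Davison \cite{D} and Louis \cite{L}, and edge detection by an orthogonal expansion on a disk goes back to Hueckel \cite{Hu}. The asymptotics of $K_\ell$ is an elementary case of \cite{MNT}. The use of equidistribution of the detector phases is taken from \cite{K17,AKW1}.

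Section~\ref{sec:set} describes the model. In Section~\ref{sec:stat} we construct the statistics and find their limit law. The results on edge detection are in Section~\ref{sec:edge}. Two sampling lemmas are proved in the appendix.

\section{Setting of the problem}\label{sec:set}

We use the data model of \cite{AKW}. Write $\va=(\cos\al,\sin\al)$, and let $Rf(\al,p)$ be the integral of $f$ over the line $\va\cdot x=p$. For fixed $\kappa,P>0$ and $\bar p$, one observes
\begin{equation}\label{data}
Y_{k,j}=Rf(\al_k,p_j)+\eta_{k,j},\quad \al_k=k\Delta\al\in[-\pi,\pi),\quad p_j=\bar p+j\e\in[-P,P],\quad \Delta\al=\kappa\e .
\end{equation}
The letter $c$ denotes positive constants independent of $\e$. Integrals in $\al$ are over the whole circle. We put $\hat u(\xi)=\int u(y)e^{-iy\cdot\xi}\dd y$, and $\zeta(D)$ is the one-dimensional Fourier multiplier with symbol $\zeta$.

\begin{assumption}[Assumptions on noise]\label{ass:noise}\leavevmode
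\begin{enumerate}
\item The $\eta_{k,j}$ are independent, $\E\eta_{k,j}=0$, and $\E|\eta_{k,j}|^3\le c(\Delta\al)^{3/2}$.
\item $\E\eta_{k,j}^2=\sigma^2(\al_k,p_j)\Delta\al$. The function $\sigma$ is known, continuous and positive on $S^1\times[-P,P]$, and $\sigma(\al+\pi,-p)=\sigma(\al,p)$.
\end{enumerate}
\end{assumption}

Positivity is an extra restriction, since \cite{AKW} lets $\sigma$ vanish on some lines. Fix a point $x_0$ with $|x_0|<P$, an integer $d\ge0$, and a level $\gamma\in(0,1)$. Let $B$ be the unit disk. The \emph{window} is $x_0+rB$, where $r=\rho\e$. Set
\[
\sigma_0(\al)=\sigma(\al,\va\cdot x_0),\qquad e_\theta(y)=\tfrac12\sgn(\vt\cdot y),\qquad t_{k,j}=(p_j-\va_k\cdot x_0)/r .
\]

An \emph{object} is a finite sum $\sum f_i\chi_{D_i}$ supported in $|x|<P$. Here $f_i\in C^\infty(\R^2)$, and the $D_i$ are bounded open sets with piecewise smooth boundary. Their boundaries consist of finitely many compact, simple, regular $C^\infty$ curves, which we call the \emph{arcs} of the object.

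\begin{definition}\label{def:scene}
A \emph{scene} is a family of functions
\begin{equation}\label{scene}
f_\e(x)=f(x)+\kappa\rho^{-3/2}\big[h(x)+g((x-x_0)/r)\big],
\end{equation}
where $f,h,g$ do not depend on $\e$ and have the following properties.
\begin{enumerate}
\item The background $f$ is an object whose arcs do not contain $x_0$.
\item $h$ is an object, $x_0$ is not an endpoint of its arcs, and $h(x_0+ry)\to h_0(y)=\mathrm{const}+\Delta h\,e_{\theta_h}(y)$ for a.e.\ $y$ as $r\to0$. The value $\Delta h=0$ is allowed.
\item The clutter $g$ is a bounded, compactly supported Borel function that is continuous a.e.
\end{enumerate}
The scene has \emph{type} $(a,\theta)$, $a\ge0$, if $h_0+g-ae_\theta$ agrees a.e.\ on $B$ with a polynomial of degree at most $d$.
\end{definition}

The data are given by \eqref{data} with $f_\e$ in place of $f$, and $f,h,g$ are unknown. We test
\[
\mathsf H_0:\ a=0\quad\text{(no edge in the window)}\qquad\text{against}\qquad \mathsf H_1:\ a>0 .
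\]
The jump is $\Delta f=\kappa\rho^{-3/2}a$. For fixed $\rho$ and $g=0$, a scene is a fixed object, and this is the problem of \cite{AKW}. The clutter expresses the fact that the hypotheses concern only the rescaled picture in the window.

Let $\varphi$ be an even interpolation kernel as in \cite{AKW}. We use that $\varphi\in C^3$, $\int\varphi=1$, and $\operatorname{supp}\varphi\subset[-\rho_\varphi,\rho_\varphi]$. The FBP image is
\begin{equation}\label{fbp}
f^{\rm rec}(x)=\frac{\kappa}{4\pi}\sum_{k,j}(|D|\varphi)\Big(\frac{\va_k\cdot x-p_j}{\e}\Big)Y_{k,j}.
\end{equation}
Let $F^{\rm rec}_\e$ be this image for the noiseless data of an object $F$ with jump $\Delta F$, possibly zero, and normal $\vt$ at $x_0$. The \emph{edge response formula} states that, for some constants $C_\e$,
\begin{equation}\label{dtb}
F^{\rm rec}_\e(x_0+\e y)-C_\e\to\Delta F\,f_T(\vt\cdot y)\quad\text{locally uniformly in }y,\qquad f_T=\varphi*\tfrac12\sgn .
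\end{equation}
This is \cite[eq.~(2.7)]{AKW} without a rate. Sufficient conditions for it are given in \cite{K17} and restated in \cite[Theorem 1]{K21}.

\begin{assumption}[Assumptions on the window]\label{ass:win}
We work in one of two regimes, and consider only the scenes allowed in it.
\begin{enumerate}
\item[(N)] Native windows: $\rho>0$ is fixed, $x_0\neq0$, and $f$ and $h$ satisfy \eqref{dtb}.
\item[(L)] Large windows: $\rho\to\infty$, $\rho^{3/2}r^{d+1}\to0$, and $2\pi/\Delta\al\in\mathbb N$. Each arc of $f$ and $h$ is a straight segment or has only finite-order contact with lines through $x_0$.
\end{enumerate}
\end{assumption}

The contact condition means that the curvature does not vanish to infinite order at a point whose tangent passes through $x_0$. For real-analytic arcs the condition on the arcs in (L) holds at every $x_0$. Formula \eqref{dtb} is not assumed in regime (L).

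\section{Weighted statistics of the data}\label{sec:stat}

\subsection{Primer on Gaussian shifts}

Let $\xi$ be standard Gaussian white noise on a separable Hilbert space, plus a shift. The shift is $0$ under the null hypothesis and $m(\omega)$ under the alternative, where $m$ is bounded and measurable. Given a probability measure $\nu$ on the parameters $\omega$, let $\Pi_\gamma(m,\nu)$ be the largest $\nu$-average power of a test of size at most $\gamma$. We use three standard facts.
\begin{enumerate}
\item[(G1)] By the Neyman--Pearson lemma, an optimal test rejects for large values of the likelihood ratio $\int\exp(\langle m,\xi\rangle-\|m\|^2/2)\dd\nu$. So $\Pi_\gamma$ depends on $m$ only through the inner products $\langle m(\omega),m(\omega')\rangle$. For a point mass it equals $\Phi(\|m\|-z_\gamma)$.
\item[(G2)] The laws with shifts $m$ and $m'$ are within $\|m-m'\|$ in total variation. Consequently $|\Pi_\gamma(m,\nu)-\Pi_\gamma(m',\nu)|\le\sup_\omega\|m(\omega)-m'(\omega)\|$.
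\item[(G3)] If $\nu$ has finite support, $\Pi_\gamma$ is jointly continuous in $\gamma\in(0,1)$ and the Gram matrix of the shifts. Indeed, it is concave in $\gamma$, and one may take the columns of the square root of the Gram matrix as the shifts.
\end{enumerate}

\subsection{The statistics and their limit law}

Let $\mathcal U$ be the space of real $u\in L^2(\R^2)$ with three properties. First, $u=0$ outside $B$. Second, $u$ is orthogonal to the polynomials of degree at most $d$. Third, $\partial_tRu(\al,t)$ is a finite sum of products of a trigonometric polynomial in $\al$ and a bounded function of $t$. Define
\begin{equation}\label{Q}
\psi_u=\frac1{4\pi}|D|Ru,\qquad
Q(u,v)=\iint\sigma_0^2\,\psi_u\psi_v\dd t\dd\al=\frac1{16\pi^2}\iint\sigma_0^2\,\partial_tRu\,\partial_tRv\dd t\dd\al .
\end{equation}
By the Fourier slice theorem, for bounded and compactly supported $g$,
\begin{equation}\label{dual}
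\iint\psi_u\,Rg\dd t\dd\al=\int ug\dd y=:\langle u,g\rangle .
\end{equation}
The statistic associated with $u\in\mathcal U$ is
\begin{equation}\label{T}
T(u)=\rho^{-1/2}\sum_{k,j}\psi(\al_k,t_{k,j})Y_{k,j},
\end{equation}
where $\psi$ is the following regularization of $\psi_u$. Put $w(t)=(1+|t|)^{-2}$.

\emph{Regime (L).} Fix an even $\zeta\in C_c^\infty(-2,2)$ equal to $1$ near $0$. Take $\psi=\psi_u^\Lambda:=\zeta(D/\Lambda)\psi_u$ with $\Lambda=\sqrt\rho$. For every $\Lambda\ge2$,
\begin{equation}\label{env}
|\psi_u^\Lambda(\al,t)|\le c\,w(t)\ln\Lambda .
\end{equation}
Indeed, $\psi_u^\Lambda$ is the convolution of $\partial_tRu$ with a kernel bounded by $c\Lambda/(1+\Lambda|t|)$, whose derivative is bounded by $c/t^2$. Use the first bound for $|t|\le2$. For $|t|>2$ use the second bound and $\int\partial_tRu\dd t=0$.

\emph{Regime (N).} The real zeros of $\hat\varphi$ are isolated. Choose even $\zeta_N\in C_c^\infty(\R)$ with values in $[0,1]$, equal to $1$ near $0$, vanishing near the zeros of $\hat\varphi(\cdot/\rho)$, and tending to $1$ a.e.\ as $N\to\infty$. Let $\tilde v_N$ be the Schwartz function with Fourier transform $\hat u(\xi)\zeta_N(|\xi|)/\hat\varphi(|\xi|/\rho)$. It has integral zero. Choose $v_N\in C_c^\infty$ with integral zero, within $1/N$ of $\tilde v_N$ in both $L^1$ and $H^1$. Put
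\[
T(u)=\kappa^{-1}\rho^{3/2}\int v_N(y)f^{\rm rec}(x_0+ry)\dd y .
\]
By \eqref{fbp}, this is \eqref{T} with $\psi=(4\pi)^{-1}|D|(\varphi_\rho*Rv_N)$, where $\varphi_\rho(t)=\rho\varphi(\rho t)$. This $\psi$ is continuous and $O(w(t))$ for each $N$. It tends to $\psi_u$ in $L^2$ as $N\to\infty$, because $\varphi_\rho*R\tilde v_N=\zeta_N(D)Ru$.

\emph{In regime (N), limits involving $T$ are iterated: first $\e\to0$, then $N\to\infty$.} In regime (L) the only limit is $\e\to0$. In both regimes the scene is fixed while the limit is taken.

\begin{proposition}\label{prop:clt}
Suppose Assumptions~\ref{ass:noise} and \ref{ass:win} hold, and let $u_1,\dots,u_n\in\mathcal U$. For every scene of type $(a,\theta)$, the vector $(T(u_i))$ converges in law to a Gaussian vector with means $a\langle u_i,e_\theta\rangle$ and covariances $Q(u_i,u_j)$. The means and covariances converge as well.
\end{proposition}

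\begin{proof}
Write
\begin{equation}\label{br}
[W]_\e=\frac{\Delta\al}{\rho}\sum_{k,j}W(\al_k,t_{k,j}),
\end{equation}
where a factor $\sigma$ inside the bracket is evaluated at $(\al_k,p_j)$. Two statistics of the form \eqref{T}, with weights $\psi$ and $\tilde\psi$, have covariance $[\sigma^2\psi\tilde\psi]_\e$. The clutter contributes $[\psi Rg]_\e$ to the mean. The function $Rg$ is bounded and compactly supported. It is continuous at every line that meets the discontinuity set of $g$ in zero length, hence a.e.

In regime (N), Lemma~\ref{lem:sum} and \eqref{dual} show that the covariances tend to $Q$, and that $[\psi Rg]_\e\to\langle u,g\rangle$. In regime (L), fix $\Lambda_0\ge2$. For small $\e$, the function $(\psi_u^\Lambda-\psi_u^{\Lambda_0})^2$ has $t$-frequencies at most $4\Lambda<2\pi\rho$, and it is a trigonometric polynomial of fixed degree in $\al$. Poisson summation gives
\[
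[(\psi_u^\Lambda-\psi_u^{\Lambda_0})^2]_\e\le\|\psi_u^\Lambda-\psi_u^{\Lambda_0}\|_{L^2}^2 .
\]
Apply Lemma~\ref{lem:sum} with $\psi_u^{\Lambda_0}$, use the Cauchy--Schwarz inequality, and let $\Lambda_0\to\infty$. This gives the same two limits.

The third absolute moments of the centered summands in \eqref{T} add up to at most
\[
c(\Delta\al/\rho)^{1/2}\sup|\psi|\,[\psi^2]_\e\to0 .
\]
Lyapunov's theorem and the Cram\'er--Wold device therefore give joint asymptotic normality. It remains to show that $f$ and $h$ contribute $0$ and $\langle u,h_0\rangle$ to the limiting mean. The total is then $\langle u,h_0+g\rangle=a\langle u,e_\theta\rangle$.

In regime (N), use \eqref{dtb} and $\int v_N=0$. As $\e\to0$, the contribution of $f$ tends to zero, and that of $h$ tends to $\Delta h\int v_N(y)f_T(\rho\vt_h\cdot y)\dd y$. Let $U$ be the compactly supported antiderivative of $Ru(\theta_h,\cdot)$. Up to $O(1/N)$, the last integral equals
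\[
\tfrac12\int\sgn(t)\,\zeta_N(D)U'(t)\dd t=-(\zeta_N(D)U)(0).
\]
Since $\hat U\in L^1$, this tends to $-U(0)=\langle u,e_{\theta_h}\rangle$.

In regime (L), the contributions are $\kappa^{-1}\rho^{3/2}A_\e(f)$ and $A_\e(h)$, where
\begin{equation}\label{A}
A_\e(F)=\Delta\al\,\e\,r^{-2}\sum_{k,j}\psi_u^\Lambda(\al_k,t_{k,j})RF(\al_k,p_j).
\end{equation}
Let $u^\Lambda$ have Fourier transform $\hat u(\xi)\zeta(|\xi|/\Lambda)$. Then $u^\Lambda\to u$ in $L^1$, the moments of $u^\Lambda$ up to order $d$ vanish, and $\int|u^\Lambda||y|^{d+1}\dd y\le c$. By Lemma~\ref{lem:alias} and dominated convergence, $A_\e(h)\to\langle u,h_0\rangle$. The background differs from its Taylor polynomial of degree $d$ at $x_0$ by at most $c|x-x_0|^{d+1}$ on all of $\R^2$. So Lemma~\ref{lem:alias} gives, with some $\delta>0$,
\[
\rho^{3/2}|A_\e(f)|\le c\big(\rho^{3/2}r^{d+1}+\rho^{-1/2}\ln^2\rho+r^\delta\ln\rho\big).
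\]
This tends to zero, since $\rho^{3/2}r^{d+1}\to0$ also forces $r\le\rho^{-3/(2d+2)}$ for small $\e$.
\end{proof}

\subsection{A complete system of weights}

Let $\mathcal T_\ell$ be the space of real trigonometric polynomials with frequencies in $\{1-\ell,3-\ell,\dots,\ell-1\}$. It has dimension $\ell$. If $u\in L^2$ vanishes outside $B$ and $\partial_tRu\in L^2$, then integration by parts gives
\begin{equation}\label{mom}
\int_{-1}^1\partial_tRu(\al,t)P_\ell(t)\dd t=-\int u(y)P_\ell'(\va\cdot y)\dd y\in\mathcal T_\ell .
\end{equation}

Take $u=(1-|y|^2)_+^{1/2}q(y)$, where $\deg q\le\ell-1$ and $u$ is orthogonal to all polynomials of degree less than $\ell-1$. These functions form a space of dimension $\ell$. Integrating monomials along a chord shows that, on $[-1,1]$, $Ru$ is $1-t^2$ times a polynomial in $t$ of degree at most $\ell-1$. Thus $\partial_tRu$ is a polynomial of degree at most $\ell$ there. By \eqref{mom} it equals $b(\al)P_\ell(t)$ with $b\in\mathcal T_\ell$. The map $u\mapsto b$ is injective, and hence it is onto $\mathcal T_\ell$.

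Let $b_{\ell,1},\dots,b_{\ell,\ell}$ be an orthonormal basis of $\mathcal T_\ell$ in $L^2(\sigma_0^2\dd\al)$. For $\ell\ge d+2$ we can therefore define $u_{\ell,i}\in\mathcal U$ by
\[
\partial_tRu_{\ell,i}(\al,t)=-4\pi(\ell+\tfrac12)^{1/2}\,b_{\ell,i}(\al)P_\ell(t),\qquad |t|<1 .
\]
By \eqref{Q}, these weights are orthonormal for $Q$. Since $\langle u,e_\theta\rangle=-\frac12\int|t|\,\partial_tRu(\theta,t)\dd t$, their response to a unit edge is
\begin{equation}\label{M}
\begin{split}
M_{\ell,i}(\theta)&:=\langle u_{\ell,i},e_\theta\rangle=2\pi(\ell+\tfrac12)^{1/2}c_\ell\,b_{\ell,i}(\theta),\\
c_\ell&:=\int_{-1}^1|t|P_\ell(t)\dd t=\frac{-2P_\ell(0)}{(\ell-1)(\ell+2)} .
\end{split}
\end{equation}
The value of $c_\ell$ follows from Legendre's equation. It is nonzero exactly for even $\ell$. Put $M(\theta)=(M_{\ell,i}(\theta))_{\ell\ge d+2,\,i\le\ell}$ and
\begin{equation}\label{I}
\begin{split}
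K_\ell(\theta)&=\sum_ib_{\ell,i}(\theta)^2=\max_{0\ne b\in\mathcal T_\ell}\frac{b(\theta)^2}{\int\sigma_0^2b^2\dd\al},\\
I_d(\theta)&=\|M(\theta)\|^2=2\pi^2\sum_{\ell\ge d+2}(2\ell+1)c_\ell^2K_\ell(\theta).
\end{split}
\end{equation}
If $\sigma_0\equiv1$, then $K_\ell=\ell/(2\pi)$. Hence $K_\ell\asymp\ell$ in general. Along even $\ell$ we have $P_\ell(0)^2\sim2/(\pi\ell)$, so
\begin{equation}\label{casym}
(2\ell+1)c_\ell^2\sim16/(\pi\ell^4),
\end{equation}
and the terms of the series are $O(\ell^{-3})$.

The next lemma shows that these weights capture everything that clutter cannot imitate. Let $\mathcal H$ consist of the $\psi\in L^2(S^1\times\R)$ with $\psi(\al+\pi,-t)=\psi(\al,t)$. Put $Sg=Rg/\sigma_0\in\mathcal H$. Let $\mathcal G$ be the space of clutter functions that agree on $B$ with a polynomial of degree at most $d$.

\begin{lemma}\label{lem:complete}
The functions $\sigma_0\psi_{u_{\ell,i}}$, $\ell\ge d+2$, form an orthonormal basis of the orthogonal complement of $S\mathcal G$ in $\mathcal H$. The projection of $S(e_\theta\chi_B)$ onto this complement has coordinates $M(\theta)$.
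\end{lemma}

\begin{proof}
By \eqref{Q} and \eqref{dual}, only completeness needs proof. Suppose $\sigma_0\psi\in\mathcal H$ is orthogonal to $S\mathcal G$ and to all the listed functions. Define $u$ by $\hat u(\lambda\va)=4\pi\hat\psi(\al,\lambda)/|\lambda|$. This is consistent because of the symmetry of $\psi$. Then $\int|\xi||\hat u|^2\dd\xi<\infty$, so $u\in\dot H^{1/2}(\R^2)\subset L^4(\R^2)$ by the Sobolev embedding.

The identity $\iint\psi Rg=\langle u,g\rangle$ holds for $g\in C_c^\infty$ by the Fourier slice theorem. It extends by continuity to compactly supported $g\in L^2$. Taking $g\in\mathcal G$, we see that $u$ vanishes outside $B$ and is orthogonal to the polynomials of degree at most $d$. In particular $u\in L^2$, $\psi=(4\pi)^{-1}|D|Ru$, and $\partial_tRu\in L^2$.

The coefficients \eqref{mom} of this $u$ vanish for $\ell\le d+1$. For $\ell\ge d+2$ they lie in $\mathcal T_\ell$. By \eqref{Q} they are also orthogonal in $L^2(\sigma_0^2\dd\al)$ to every $b_{\ell,i}$, so they vanish too. Thus $\partial_tRu=0$ and $\psi=0$.
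\end{proof}

\section{Edge detection in $\R^2$}\label{sec:edge}

\subsection{The optimal test}

Let $\nu$ be a compactly supported probability measure on the pairs $(a,\theta)\in(0,\infty)\times S^1$. It specifies the edges against which power is wanted. For a known direction take a point mass, and for an unknown direction take $\theta$ uniform. Put
\[
\Pi^*(\nu)=\Pi_\gamma\big(aM(\theta),\nu\big).
\]
For $n\ge d+3$, let $T^{(n)}$ and $M^{(n)}$ be the vectors with entries $T(u_{\ell,i})$ and $M_{\ell,i}$, where $d+2\le\ell\le n$. Define
\[
\mathcal L_n(\xi)=\int\exp\big(aM^{(n)}(\theta)\cdot\xi-a^2|M^{(n)}(\theta)|^2/2\big)\dd\nu(a,\theta).
\]
Let $l_n$ be the $(1-\gamma)$-quantile of $\mathcal L_n(\xi)$ for a standard normal vector $\xi$.

By a \emph{test} we mean any family of possibly randomized decision rules, indexed by $\e$, that use the data \eqref{data}. It has \emph{asymptotic level} $\gamma$ if the upper limit of its rejection probability is at most $\gamma$ for each scene with $a=0$. In regime (N) it may carry a second index $N$, as ours do, and the limits are then iterated.

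\begin{theorem}[Optimal 2D edge detection]\label{thm:main}
Suppose Assumptions~\ref{ass:noise} and \ref{ass:win} hold.
\begin{enumerate}
\item[(a)] Reject $\mathsf H_0$ when $\mathcal L_n(T^{(n)})>l_n$. The rejection probability tends to $\gamma$ for every scene with $a=0$. For every scene of type $(a,\theta)$ it tends to a number $\Pi^{(n)}(a,\theta)$ that depends on the scene only through its type, and
\[
\Pi^*(\nu)-c/n\le\int\Pi^{(n)}\dd\nu\le\Pi^*(\nu).
\]
\item[(b)] Suppose the noise is Gaussian, and take any test of asymptotic level $\gamma$. Let $\underline\Pi(a,\theta)$ be the infimum, over scenes of type $(a,\theta)$, of the lower limit of its power. Then $\int\underline\Pi\dd\nu\le\Pi^*(\nu)$.
\item[(c)] Under the conditions of (b), for every individual scene of type $(a,\theta)$, $a>0$, the upper limit of the power is at most
\[
\Phi\big(a\sqrt{I_d(\theta)}-z_\gamma\big).
\]
This is $\Pi^*(\nu)$ for the point mass at $(a,\theta)$, so by (a) the bound is sharp.
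\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:clt}, $T^{(n)}$ converges in law to a normal vector with mean $aM^{(n)}(\theta)$ and identity covariance. The range $[d+2,n]$ contains an even $\ell$, so $M^{(n)}(\theta)\ne0$. Hence the real-analytic function $\mathcal L_n$ has positive Laplacian, and its level sets have measure zero. The rejection probabilities therefore converge to those of the Gaussian model. By (G1), $\int\Pi^{(n)}\dd\nu=\Pi_\gamma(aM^{(n)},\nu)\le\Pi^*(\nu)$. By \eqref{casym}, the omitted coordinates of $M$ have norm at most $c/n$. Now apply (G2).

(b) Divide $Y_{k,j}$ by its standard deviation. Adding $g$ to the clutter then shifts the data by the vector with entries
\[
(\Delta\al/\rho)^{1/2}Rg(\al_k,t_{k,j})/\sigma(\al_k,p_j).
\]
By Lemma~\ref{lem:sum}, the inner product of two such vectors satisfies
\begin{equation}\label{gram}
[\sigma^{-2}Rg\,R\tilde g]_\e\to\langle Sg,S\tilde g\rangle_{\mathcal H}.
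\end{equation}

Adding $(a'e_{\theta'}-ae_\theta)\chi_B$ to the clutter maps the scenes of type $(a,\theta)$ onto those of type $(a',\theta')$. So (G2) and \eqref{gram} show that $\underline\Pi$ is continuous. The map $(a,\theta)\mapsto aM(\theta)$ is continuous too. By (G2), both sides of the claimed inequality change little if the mass of $\nu$ is moved a short distance. We may thus assume that $\nu$ has finitely many atoms $(a_i,\theta_i)$.

Let $\delta>0$. By Lemma~\ref{lem:complete} there are $g_i\in a_ie_{\theta_i}\chi_B+\mathcal G$ such that $Sg_i$ is within $\delta$ of the vector in $(S\mathcal G)^\perp$ with coordinates $a_iM(\theta_i)$. The scene with $f=h=0$ and clutter $g_i$ has type $(a_i,\theta_i)$, and the zero scene satisfies $\mathsf H_0$. By \eqref{gram} and (G3), the upper limit of the $\nu$-average power at these scenes is at most $\Pi_\gamma((Sg_i)_i,\nu)$. By (G2) this is at most $\Pi^*(\nu)+\delta$. If the test has a second index $N$, apply this argument for each $N$ and use continuity in $\gamma$. Finally let $\delta\to0$.

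(c) Choose $g_1\in ae_\theta\chi_B+\mathcal G$ with $\|Sg_1\|\le a\sqrt{I_d(\theta)}+\delta$. Subtracting $g_1$ from the clutter of the given scene produces a scene with $a=0$. Apply (G1) and \eqref{gram} to this pair of scenes, and let $\delta\to0$.
\end{proof}

\begin{remark}
For a point mass, the test in (a) rejects when $M^{(n)}(\theta)\cdot T^{(n)}>z_\gamma|M^{(n)}(\theta)|$, so it does not depend on $a$. Suppose instead that $\sigma_0$ is constant, $a$ is fixed, and $\theta$ is uniform under $\nu$. Rotations then act on $M^{(n)}$ by orthogonal matrices that preserve $\mathcal L_n$. Hence $\Pi^{(n)}(a,\theta)$ does not depend on $\theta$, and $\Pi^*(\nu)$ is the exact maximin power over all directions and scenes.
\end{remark}

\subsection{The information in an edge}

\begin{proposition}\label{prop:I}
If $\sigma_0$ is constant, then $I_0=8(4-\pi)/(3\sigma_0^2)$. For any $\sigma$ as in Assumption~\ref{ass:noise},
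\[
I_d(\theta)\sim\frac{4}{d^2\sigma_0^2(\theta)},\qquad d\to\infty .
\]
\end{proposition}

\begin{proof}
For constant $\sigma_0$, \eqref{I} gives $\sigma_0^2I_0=\pi\sum_{\ell\ge2}\ell(2\ell+1)c_\ell^2$. Induction on $n$, using $P_{2n}(0)=-\frac{2n-1}{2n}P_{2n-2}(0)$, gives
\[
\sum_{\ell=2}^{2n}\ell(2\ell+1)c_\ell^2=\frac23P_{2n}(0)^2\Big[4n+\frac{(3n+4)(2n+1)^2}{(n+1)^2}\Big]-\frac83 .
\]
The right side tends to $32/(3\pi)-8/3$, which proves the first claim.

Put $b(\al)=\sin\ell(\al-\theta)/\sin(\al-\theta)\in\mathcal T_\ell$. Then $b(\theta)=\ell$ and $\int b^2=2\pi\ell$, and $b/(2\pi)$ reproduces the value at $\theta$ on $\mathcal T_\ell$. By \eqref{I} and the Cauchy--Schwarz inequality,
\[
\ell^2\Big(\int\sigma_0^2b^2\dd\al\Big)^{-1}\le K_\ell(\theta)\le\frac1{4\pi^2}\int\sigma_0^{-2}b^2\dd\al .
\]
The density $b^2/(2\pi\ell)$ concentrates at $\theta$ and $\theta+\pi$, and $\sigma_0$ is continuous and $\pi$-periodic. Hence $K_\ell(\theta)\sim\ell/(2\pi\sigma_0^2(\theta))$. By \eqref{casym}, the even terms of $I_d$ are asymptotic to $16\ell^{-3}\sigma_0^{-2}(\theta)$. Summing over even $\ell\ge d+2$ proves the second claim.
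\end{proof}

Thus, as less is assumed about the smooth part of the object, only the noise on the tangent line matters. As a numerical example, take $d=0$, constant $\sigma_0$, Gaussian noise and a known direction. The threshold for asymptotic power $0.95$ at level $0.05$ is then $\Delta f\approx2.17\,\kappa\sigma_0\rho^{-3/2}$.

\subsection{A $\chi^2$ test with two degrees of freedom}

Let $d=0$. Consider the vector weight and the matrix
\[
u_*(y)=y\arccosh(1/|y|)\chi_B(y),\qquad \Sigma=\int\sigma_0^2(\al)\,\va\va^T\dd\al .
\]
For $|y|<1$ we have $\arccosh(1/|y|)=\int_{|y|}^1(s^2-|y|^2)^{-1/2}\dd s$. The integral of $(s^2-|y|^2)^{-1/2}$ over any chord of the disk $|y|<s$ is $\pi$. Hence $Ru_*=\pi t(1-|t|)_+\va$. Both components of $u_*$ lie in $\mathcal U$, and
\begin{equation}\label{ustar}
\langle u_*,e_\theta\rangle=\tfrac\pi6\vt,\qquad Q(u_*,u_*^T)=\Sigma/24 .
\end{equation}

For comparison, consider the test of \cite[Theorem 4.1]{AKW} with integration radius $\rho_0$. Its noncentrality is $\mu_0=H^T\hat C^{-1}H$, where
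\begin{equation}\label{old}
\begin{gathered}
H=\Delta f\int_{|y|\le\rho_0}y\,f_T(\vt\cdot y)\dd y,\qquad
\hat C=\iint_{|x|,|y|\le\rho_0}xy^TC(x-y)\dd x\dd y,\\
C(x)=\Big(\frac{\kappa}{4\pi}\Big)^2\iint\sigma_0^2(\al)\,\varphi'(\va\cdot x+s)\varphi'(s)\dd s\dd\al .
\end{gathered}
\end{equation}
FBP blurs the object over the distance $\rho_\varphi\e$. The window inspected by that test therefore has $\rho=\rho_0+\rho_\varphi$, and we compare the two tests on this window.

\begin{theorem}\label{thm:chi}
Suppose Assumptions~\ref{ass:noise} and \ref{ass:win} hold with $d=0$. Reject $\mathsf H_0$ when
\[
Z:=24\,T(u_*)^T\Sigma^{-1}T(u_*)>-2\ln\gamma .
\]
\begin{enumerate}
\item[(a)] The limiting size is $\gamma$. For a scene of type $(a,\theta)$, the limiting power is $\mathbb P(\chi_2^2(\mu)>-2\ln\gamma)$, with noncentrality
\[
\mu=\frac{2\pi^2}{3}a^2\,\vt^{\,T}\Sigma^{-1}\vt,\qquad a^2=\rho^3(\Delta f/\kappa)^2 .
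\]
\item[(b)] Let $\rho=\rho_0+\rho_\varphi$. Then $\mu_0<\mu$ for all $\rho_0>0$, $\Delta f\ne0$ and $\theta$. Moreover, $\mu_0/\mu\sim8/(3\ln\rho)$ as $\rho\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:clt} and \eqref{ustar}.

For (b), the Radon transform of $y\chi_{|y|\le\rho_0}$ is $U_0(t)\va$ with $U_0(t)=2t(\rho_0^2-t^2)_+^{1/2}$. Put $U=\varphi*U_0$. This is a $C^1$ function supported in $[-\rho,\rho]$. From \eqref{old},
\[
H=\Delta f\,X\vt,\qquad \hat C=\Big(\frac\kappa{4\pi}\Big)^2\|U'\|_{L^2}^2\Sigma,\qquad X:=\frac12\int\sgn(t)U(t)\dd t .
\]
Therefore $\mu_0/\mu=24X^2/(\rho^3\|U'\|^2)$. Integration by parts gives
\[
X=-\frac12\int_{-\rho}^\rho\Big(|t|-\frac\rho2\Big)U'(t)\dd t,\qquad\text{so}\qquad X^2\le\frac{\rho^3}{24}\|U'\|^2 .
\]
Equality would force $U'$ to be a nonzero multiple of $|t|-\rho/2$ on $[-\rho,\rho]$. This is impossible, since $U'(\rho)=0$.

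As $\rho_0\to\infty$, we have $X\sim\frac23\rho_0^3$. Also $|\lambda\hat U_0(\lambda)|=2\pi\rho_0^2|J_2(\rho_0\lambda)|$, where the Bessel function satisfies $J_2(\lambda)^2=(1+\sin2\lambda)/(\pi\lambda)+O(\lambda^{-2})$ as $\lambda\to\infty$. Hence
\[
\|U'\|^2=4\pi\rho_0^3\int_0^\infty J_2(\lambda)^2\,\hat\varphi(\lambda/\rho_0)^2\dd\lambda\sim4\rho_0^3\ln\rho_0 .
\]
Substituting these two relations finishes the proof.
\end{proof}

The logarithmic loss comes from the jump of the linear weight at the rim of the window. By contrast, for constant $\sigma_0$ we have $\mu/(a^2I_0)=\pi/(16-4\pi)\approx0.915$ for every $\rho$.

\begin{remark}[Uncertainty quantification]
By \eqref{ustar}, the vectors $z\in\R^2$ satisfying
\[
24\big(T(u_*)-\tfrac\pi6z\big)^T\Sigma^{-1}\big(T(u_*)-\tfrac\pi6z\big)\le-2\ln\gamma
\]
form a confidence ellipse for $a\vt$ with limiting coverage $1-\gamma$. Expressed in terms of $\Delta f\,\vt$, it has the same shape as the ellipse of \cite[Section 4.2]{AKW}, and $\mu_0/\mu$ times its area.
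\end{remark}

\subsection{The smallest detectable jump}

We now let the test choose the window and the degree $d$.

\begin{theorem}\label{thm:small}
Suppose Assumption~\ref{ass:noise} holds and $2\pi/\Delta\al\in\mathbb N$. Let $f$ and $h$ be as in Definition~\ref{def:scene}, with $\Delta h=1$, and let their arcs satisfy the condition in (L).
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a test, independent of $f$ and $h$, with the following property. Its rejection probability tends to $\gamma$ for the object $f$, and to $1$ for the object $f+\Delta_\e h$ whenever $|\Delta_\e|\ge\e^{3/2-\delta}$.
\item[(b)] If the noise is Gaussian and $\Delta_\e=o(\e^{3/2})$, then the rejection probabilities of any test for $f$ and for $f+\Delta_\e h$ differ by $o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $r=\e^{\delta/3}$, and choose $d$ with $(d+1)\delta>9/2$. Then (L) holds. Fix an even $\ell\ge d+2$, and reject when $\sum_iT(u_{\ell,i})^2$ exceeds the $(1-\gamma)$-quantile of $\chi^2_\ell$. Proposition~\ref{prop:clt} gives the limiting size. By the same proposition and linearity, for $f+\Delta_\e h$ the variances stay bounded and
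\[
\E T(u_{\ell,i})=a_\e\big(M_{\ell,i}(\theta_h)+o(1)\big)+o(1),\qquad a_\e=\kappa^{-1}\rho^{3/2}\Delta_\e .
\]
Here $|a_\e|\ge\e^{-\delta/2}/\kappa$ and $\sum_iM_{\ell,i}(\theta_h)^2>0$, so the power tends to $1$.

(b) There are $O(\e^{-2})$ measurements, each with variance at least $c\e$. The squared norm of the standardized shift is thus $O(\Delta_\e^2\e^{-3})$. Apply (G2).
\end{proof}

\section{Appendix}

\begin{lemma}\label{lem:sum}
Let $W$ be continuous a.e.\ on $S^1\times\R$, with $|W(\al,t)|\le c\,w(t)$ everywhere. In both regimes, and for every integer $q$, the sums \eqref{br} satisfy $[\sigma^qW]_\e\to\iint\sigma_0^qW\dd t\dd\al$ as $\e\to0$.
\end{lemma}

\begin{proof}
The bound by $w$ lets us assume that $W$ has compact support. Since $r\to0$, we can then replace $\sigma$ by $\sigma_0$ and sum over all $j\in\mathbb Z$. In regime (L) the result is a Riemann sum with mesh tending to zero.

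In regime (N), write $t_{k,j}=(j+s_k)/\rho$ with $s_k=(\bar p-\va_k\cdot x_0)/\e$. The sum over $j$ is a Riemann integrable function of $(\al_k,s_k\bmod1)$. It suffices to show that these pairs equidistribute. By Weyl's criterion we need
\[
\Delta\al\sum_{\al_k\in J}e^{2\pi ims_k}\to0
\]
for every interval $J$ and integer $m\ne0$. Since $x_0\ne0$, we may discard intervals of arbitrarily small total length and assume $|\va\cdot x_0|\ge c$ on $J$. The phase $ms_k$, viewed as a function of real $k$, then has a bounded first derivative and a second derivative of size at least $c\e$. Van der Corput's estimate \cite[Chapter 1, Theorem 2.7]{KN} states that if $|\phi''|\ge\tau>0$ on $[k_1,k_2]$, then
\[
\Big|\sum_{k=k_1}^{k_2}e^{2\pi i\phi(k)}\Big|\le\big(|\phi'(k_2)-\phi'(k_1)|+2\big)\big(4\tau^{-1/2}+3\big).
\]
So our exponential sum is $O(\e^{-1/2})$, as required.
\end{proof}

The noise in the sum \eqref{A} has size $\rho^{-3/2}$. The next lemma shows that in regime (L) the sampling error caused by distant edges is smaller.

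\begin{lemma}\label{lem:alias}
In regime (L), let $u\in\mathcal U$, and let $F$ be the object $f$ or $h$ of a scene. Then
\[
\Big|A_\e(F)-\int u^\Lambda(y)F(x_0+ry)\dd y\Big|\le c\,\rho^{-3/2}\ln\rho\,\big(\rho^{-1/2}\ln\rho+r^\delta\big).
\]
Here $\delta>0$ if no arc of $F$ contains $x_0$, and $\delta=0$ otherwise. The constants depend on $u$ and $F$.
\end{lemma}

\begin{proof}
Put $\Psi_\al(p)=r^{-2}\psi_u^\Lambda(\al,(p-\va\cdot x_0)/r)$ and $G(\al)=\int\Psi_\al(p)RF(\al,p)\dd p$. As in \eqref{dual}, the integral in the statement equals $\int G\dd\al$. We may assume $\e\le r\le1$.

\emph{Step 1: sampling in $\al$.} We have $G(\al)=r^{-2}\int\psi_u^\Lambda(\al,\va\cdot(x-x_0)/r)F(x)\dd x$. Since $\psi_u^\Lambda$ has $t$-frequencies at most $2\Lambda$, the periodic function $G$ is entire, and
\[
|G(\al)|\le c\Lambda r^{-2}e^{c\Lambda/r},\qquad|\operatorname{Im}\al|\le1 .
\]
Its $n$th Fourier coefficient is at most $e^{-|n|}$ times this bound. The rectangle rule has $2\pi/(\kappa\e)$ nodes, and $\Lambda/r=o(1/\e)$. Hence $\Delta\al\sum_kG(\al_k)-\int G=O(e^{-c/\e})$.

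\emph{Step 2: sampling in $p$.} Since $RF=0$ for $|p|\ge P$, we can extend the sum \eqref{A} to all $j\in\mathbb Z$. By linearity we may then take $F=F_1\chi_{D_1}$ with $F_1$ smooth. For fixed $\al$, the quadrature error is the integral of $RF(\al,\cdot)$ against the finite measure
\[
\mathfrak m=\Psi_\al\cdot\Big(\e\sum_j\delta_{p_j}-\mathrm dp\Big).
\]
The frequencies of $\Psi_\al$ are at most $2\Lambda/r\le\pi/\e$. By Poisson summation, $\hat{\mathfrak m}=0$ on $(-\pi/\e,\pi/\e)$.

Choose a Schwartz function $\omega$ such that $\hat\omega$ equals $1$ near $0$ and is supported in $(-\pi,\pi)$. The function $\Omega=t_+-t_+*\omega$ and its derivative are bounded and rapidly decreasing. Put $E_2=\e\,\mathfrak m*\Omega(\cdot/\e)$. Because $\mathfrak m*\omega(\cdot/\e)=0$, the derivative of $E_2$ away from the points $p_j$ is
\[
E_1(p):=\mathfrak m((-\infty,p))=(\mathfrak m*\Omega'(\cdot/\e))(p).
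\]
Use \eqref{env}, the inequality $w(t+s)\le w(t)(1+|s|)^2$, and $\e\le r$. They give, for all $p$,
\begin{equation}\label{Ei}
|E_i(p)|\le c\,\e^ir^{-2}\ln\rho\;w\big((p-\va\cdot x_0)/r\big),\qquad i=1,2 .
\end{equation}

The function $RF(\al,\cdot)$ agrees a.e.\ with a function of bounded variation. Its derivative is the image of the measure $\va\cdot\nabla F$ under $x\mapsto\va\cdot x$. At any line, the value of $RF$ differs from its essential right limit by at most $c$ times the length of the part of $\partial D_1$ on that line. These lengths have a bounded sum over all $(k,j)$. Replacing the samples by right limits therefore changes $A_\e(F)$ by $O(\rho^{-2}\ln\rho)$. After this replacement, Fubini's theorem and $\mathfrak m(\R)=0$ show that the error in one view is
\[
-\int_{D_1}E_1(\va\cdot x)\,\va\cdot\nabla F_1\dd x+\int_{\partial D_1}E_1(\va\cdot x)(\va\cdot\mathbf n)F_1\dd s,
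\]
where $\mathbf n$ is the outer normal. One more integration by parts bounds the first term by $c\sup|E_2|\le c\rho^{-2}\ln\rho$.

\emph{Step 3: one arc.} Let $x(s)$ be an arc, or a fixed subarc, parametrized by length and with endpoints different from $x_0$. Put
\[
z=x(s)-x_0,\qquad \beta=\mathbf n\cdot z,\qquad v_k=\va_k\cdot x'(s),\qquad w_k=w(\va_k\cdot z/r).
\]
Thus $|\beta|$ is the distance from $x_0$ to the tangent line. Let $\mathcal I_k$ be the boundary integral over this arc in view $k$. For $\tau\in[\e,1]$, insert into $\mathcal I_k$ the identity
\[
1=\frac{\tau^2}{v_k^2+\tau^2}+v_k\,\frac{v_k}{v_k^2+\tau^2}.
\]
Integrate the second term by parts, using $E_1(\va_k\cdot x)v_k=\frac{\mathrm d}{\mathrm ds}E_2(\va_k\cdot x)$ a.e.\ and $|v_k'|\le|x''|$. By \eqref{Ei},
\begin{equation}\label{arc}
\Delta\al\sum_k|\mathcal I_k|\le\frac{c\ln\rho}{r^2}\Big(\int(\e\tau^2+\e^2|x''|)W\dd s+\e^2\int V\dd s+\e^2\sum_{\text{endpoints}}V\Big),
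\end{equation}
where
\[
W=\Delta\al\sum_k\frac{w_k}{v_k^2+\tau^2},\qquad V=\Delta\al\sum_k\frac{w_k}{|v_k|+\e}.
\]

For a unit vector $\mathbf e$ we have $\Delta\al\,\#\{k:|\va_k\cdot\mathbf e|\le t\}\le c(t+\e)$. It follows that
\[
\Delta\al\sum_k\frac1{v_k^2+\tau^2}\le\frac c\tau,\qquad \Delta\al\sum_kw_k\le\frac{cr}{|z|}.
\]
Splitting $V$ at $|v_k|=r/|z|$ gives $V\le c\ln(2+\rho/|z|)$. Since $\ln|z|$ is integrable along the arc, the last two terms in the parentheses in \eqref{arc} are $O(\e^2\ln\rho)$.

Next, $|\beta|\le|\va_k\cdot z|+|v_k||z|$. So for each $k$, either $|\va_k\cdot z|\ge|\beta|/2$ or $|v_k|\ge|\beta|/(2|z|)$. Therefore
\[
W\le\frac c\tau\qquad\text{and}\qquad W\le\frac c\tau\,w(\beta/r)+\frac{cr|z|}{\beta^2+\tau^2|z|^2}.
\]
The last fraction is at most $cr/(\tau|\beta|)$, and also at most $cr|z|/\beta^2$. Use the first bound on $W$ where $|\beta|\le r$, and the second elsewhere. Then \eqref{arc} becomes
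\begin{equation}\label{arc2}
\Delta\al\sum_k|\mathcal I_k|\le\frac{c\ln\rho}{r^2}\Big(\e\tau L_1+\frac{\e^2}{\tau}L_2+\e^2L_3+\e^2\ln\rho\Big),
\end{equation}
where
\[
L_1=\int\min\Big(1,\frac r{|\beta|}\Big)\dd s,\qquad L_2=\int|x''|\,w(\beta/r)\dd s,\qquad L_3=\int_{|\beta|>r}\frac{r|z||x''|}{\beta^2}\dd s .
\]

\emph{Step 4: choice of $\tau$.} For a straight segment $L_2=L_3=0$, and $\tau=\e$ gives the bound $c\rho^{-2}\ln^2\rho$.

For any other arc, note that $|\beta'|=|x''||x'\cdot z|$. Near a zero $s_0$ of $\beta$ we have $|x'\cdot z|\asymp|z|$, whether or not $x(s_0)=x_0$. The contact condition then gives an integer $m\ge1$ such that, near $s_0$,
\[
|\beta'|\asymp|x''||z|\asymp|s-s_0|^{m-1},\qquad|\beta|\asymp|s-s_0|^m .
\]
If $x(s_0)=x_0$, then $m\ge2$ and $|x''|\asymp|s-s_0|^{m-2}$. In particular, $\beta$ has finitely many zeros. Cut the arc, independently of $\e$, into small neighborhoods of these zeros and closed pieces without zeros. On each piece, direct integration gives $L_3\le c$, $L_1\le cr^{\delta_1}$ and $L_2\le cr^{\delta_2}$, where
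\[
(\delta_1,\delta_2)=
\begin{cases}
(1,\,2)&\text{if $\beta$ has no zero},\\
(1/(m+1),\,1)&\text{near a zero with }x(s_0)\ne x_0,\\
(1/m,\,1-1/m)&\text{near a zero with }x(s_0)=x_0 .
\end{cases}
\]
In every case $0\le\delta_2-\delta_1\le1$, so $\tau=(\e r^{\delta_2-\delta_1})^{1/2}$ lies in $[\e,1]$. With this choice, \eqref{arc2} is at most
\[
c\ln\rho\,\big(\rho^{-3/2}r^{(\delta_1+\delta_2-1)/2}+\rho^{-2}\ln\rho\big).
\]
The exponent of $r$ is positive in the first two cases and zero in the third. Summing over the finitely many pieces proves the lemma.
\end{proof}

\end{document}
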